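# Consumer Search, Sale Prices and the Ownership of Physical Shops

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how many physical shops compete with virtual shops, and at what price, when the search model of Mazón & Pereira (2001) has several physical shops. The physical shops are identical, the virtual shops belong to separate entrants, demand is regular, and search constrains the physical shops without excluding them. For pure strategy equilibria with passive beliefs we prove four things. First, the physical shops that compete generically charge one sale price, which depends on their number but not on their owners, and weakly *rises* with their number. Second, equilibrium exists for all parameter values if and only if the physical shops have one owner, or all have different owners. Third, for a range of parameters, merging all physical shops lowers the sale price and benefits consumers who search. Fourth, if the number $m$ of physical shops grows and the search cost falls like $1/m$, a single owner, at its best equilibrium, holds a sale in a number of shops of order $\sqrt{m\ln m}$.

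**Key Words:** *Electronic Commerce, Search without Replacement, Chains, Mergers*

**JEL Classification:** *D43, D83, L13, L41, L81*

# 1 Introduction

A physical shop that faces a cheaper virtual shop has two options in the model of Mazón & Pereira (2001), henceforth MP. At a ***Competing*** equilibrium it cuts its price to the reservation price of the consumers who search the Web. At a ***Segmentation*** equilibrium it lets them go, and charges its monopoly price to those who cannot search. MP's model has one physical shop. The established firms that motivate it, such as Barnes & Noble, have many.

Four questions arise with several physical shops. At what prices do the shops that compete sell? Does the pure strategy equilibrium survive? Are searching consumers better served by independent shops or by a chain? And how many shops does a large chain commit to the fight?

The answers turn on MP's search technology. Consumers know how many shops of each type there are, but not which Web address leads to which. Each physical shop a consumer rejects brings her closer to a virtual shop, so her reservation price falls as she searches. A physical shop's price therefore sets a ***deadline***: the last visit at which she will accept it.

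One might expect a ladder of prices, with expensive shops serving early visitors and cheap shops serving late ones. No such ladder is an equilibrium, whoever owns the shops. The shops that compete use one deadline or, in knife-edge cases, two consecutive ones.

The more shops compete, the fewer late visitors there are, and the less reason there is for a deep price cut. When all shops compete, the price cut is worth nothing to searching consumers. A merger that withdraws some shops from competition can thus benefit them.

Ownership also decides existence. An equilibrium always exists with one owner, and with separate owners. For every other ownership structure there are parameters at which none exists.

These results concern pure strategies and passive beliefs, under assumptions (H.1)–(H.3) below. We take the set of shops as given, and extend MP's case where only new firms have virtual shops.

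The model is in section 2 and the form of its equilibria in section 3. Sections 4, 5 and 6 treat existence, concentration and large chains, and section 7 reviews earlier work. The Appendix contains all proofs.

# 2 The Model

In this section we extend MP's model with endogenous reservation prices to any number of shops.

### (a) The Setting

A homogeneous good is sold by a set $M$ of $m\ge1$ ***physical*** shops and by $v\ge1$ ***virtual*** shops. Let $N:=m+v$. Every shop posts its price on a Web site. In stage 1 firms set prices simultaneously. In stage 2 consumers search and buy.

### (b) Consumers

There is a unit mass of risk neutral consumers. Each has a continuous demand $D(p)$, which is positive, decreasing and continuously differentiable on $[0,r)$, with $D(r)=0$. Prices lie in $[0,r]$. Let $S(p):=\int_p^r D(u)\,du$. A purchase yields surplus $S(p)-\sigma$ at a physical shop and $S(p)-\delta$ at a virtual shop, where $\sigma$ is a travel cost and $\delta$ a waiting cost.

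A proportion $1-\lambda\in(0,1)$ of consumers are ***old***. They are divided equally among the physical shops, and buy only at their own. The others are ***new***. A new consumer pays $s>0$ for each Web site she visits, and learns there the shop's identity and price. Recall is free, and when she stops she accepts the best offer she has seen.

**(H.1)** Each new consumer visits the $N$ Web sites in a uniformly random order.

She ***reaches*** a shop if she has not stopped before its position in her order.

### (c) Firms

Each virtual shop belongs to a different new firm. The physical shops are partitioned among old firms, and we call this partition the ***ownership structure***. A firm may set a different price at each of its shops.

Marginal cost is $c_p<r$ at physical shops and $c_v<c_p$ at virtual shops. For both costs, per consumer profit $(p-c)D(p)$ is strictly quasi-concave. Its maximizers are $\hat p_p$ and $\hat p_v$.

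We measure a physical shop's price by its ***premium***,
$$x(p):=[S(\hat p_v)-\delta]-[S(p)-\sigma].$$
This is the surplus lost by buying there instead of at a virtual shop that charges $\hat p_v$. It is strictly increasing in $p$. Let $g(x)$ be a physical shop's per consumer profit at premium $x$, and let $X:=x(\hat p_p)$ and $G:=g(X)$.

**(H.2)** $(p-c_p)|D'(p)|/D(p)$ is non-decreasing on $[c_p,\hat p_p]$.

This holds if demand is log-concave or has non-decreasing elasticity. Since $g'=1-(p-c_p)|D'|/D$, it makes $g$ concave on $[x(c_p),X]$, where $g$ increases strictly from $0$ to $G$.

Define
$$d:=\frac{s}{v+1},\qquad z_t:=s+(m-t)d=(N+1-t)d,\qquad t=0,\dots,m.$$
After $t$ visits to physical shops, $z_t$ is the expected cost of searching until a virtual shop is found. For $t\ge1$ write $g_t:=g(z_t)$.

**(H.3)** $x(c_p)<s$ and $z_1<X$.

For $m=v=1$ this says that the new consumers' reservation price lies between $c_p$ and $\hat p_p$, as in MP. We divide all profits by $\lambda$. New consumers then have mass 1, and each physical shop has $\beta:=(1-\lambda)/(m\lambda)$ old consumers.

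### (d) Equilibrium

An ***Equilibrium*** is a price for each shop and a stopping rule, such that:

**(E.1)** The stopping rule is optimal for a consumer who, whatever she has seen, expects unvisited shops to charge their equilibrium prices. She stops when indifferent.

**(E.2)** Each firm's prices maximize its total profit, given the stopping rule and the other firms' prices.

A physical shop ***competes*** if it sells to a positive mass of new consumers. Its price is then a ***sale price***.

# 3 Equilibrium of the Model

In this section we find the form that every equilibrium must take. We first dispose of the virtual shops, with Diamond's (1971) argument, and then solve the two stages in reverse order.

**Lemma 1:** In any equilibrium, virtual shops charge $\hat p_v$ and physical shops charge positive premiums. §

## 3.1 Stage 2: The Search Problem

In this sub-section we derive the stopping rule.

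Let virtual shops charge $\hat p_v$. Let consumers expect premium $x_i>0$ at physical shop $i$, and put $\underline x:=\min_i x_i$. For $R\subseteq M$ define recursively
$$y(R):=s+\frac1{v+|R|}\sum_{i\in R}\min\{x_i,\,y(R\setminus i)\}.\tag{1}$$

**Lemma 2:** Let $|R|=m-t$.

**(i)** A consumer who has visited just the shops in $M\setminus R$, and whose best premium is $b\ge0$, stops if and only if $b\le y(R)$.

**(ii)** For $l\in R$: $\ \min\{x_l,y(R\setminus l)\}<y(R)\le y(R\setminus l)+d$.

**(iii)** $\min\{z_t,\underline x+d\}\le y(R)\le z_t$. §

By (ii), on the equilibrium path each rejection lowers the reservation premium, by at most $d$. The rule is not myopic, because a failed visit improves the odds of the next one.[1]

[1] With one virtual and one unattractive shop left, the reservation premium is $3s/2$. The one-step comparison in the second line of MP's equation (2) gives $2s$. This does not affect their physical shop's equilibrium price.

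## 3.2 Stage 1: The Price Game

In this sub-section we characterize the physical shops' prices.

Suppose $k\ge1$ shops compete, and consumers buy from the first competing or virtual shop they find. A given competing shop is then reached in position $t$ with probability
$$a_t(k):=\frac1N\prod_{u=1}^{t-1}\frac{(m-k+1-u)^+}{N-u}.$$
Let $A_t(k):=a_1(k)+\dots+a_t(k)$. If the competing shops all charge $z_t$ and serve the first $t$ visits, each earns
$$P_t(k):=g_t\,[\beta+A_t(k)].$$
Let $\mathcal T(k)$ be the set of maximizers of $P_t(k)$ over $t\in\{1,\dots,m\}$. This set does not involve the ownership structure.

**Proposition 1:** Under (H.1)–(H.3), take any ownership structure and any equilibrium, and let $k$ be the number of competing shops. Then:

**(i)** Physical shops that do not compete charge $\hat p_p$.

**(ii)** Each competing shop charges premium $z_t$ for some $t\in\mathcal T(k)$. It sells to exactly the new consumers who reach it within $t$ visits, and earns $P_t(k)$.

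**(iii)** Each set $\mathcal T(j)$ consists of one integer or two consecutive ones, and of one integer for all but finitely many $\lambda$. If $j<j'$, then $\max\mathcal T(j')\le\min\mathcal T(j)$. Also, $\mathcal T(m)=\{1\}$. §

Lowering a premium by $d$ extends a shop's deadline. We call the resulting gain in sales the ***Late Visitor*** effect. It is set against a lower per consumer profit on all other sales.

This trade-off rules out a ladder. An expensive shop has more marginal visitors than the cheapest shop, and fewer inframarginal ones. So if the cheapest shop does not gain by raising its premium one step, a shop more than one step above it gains by lowering its own. The difficulty is that a chain may only be taking these visitors from its other shops. Lemma 4 in the Appendix shows that the comparison holds even if one counts only the visitors who would otherwise have bought on-line.

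More competing shops intercept consumers sooner and weaken the *Late Visitor* effect. By (iii), the sale price is therefore non-decreasing in the number of shops that charge it.

MP's *Segmentation* and *Competing* equilibria are the cases $k=0$ and $k=m$. We call an equilibrium with $0<k<m$ a ***Partial*** equilibrium.

# 4 Ownership and Existence

In this section we identify the ownership structures for which an equilibrium always exists.

Let $W(k):=\max_tP_t(k)-\beta G$ be a shop's gain from being one of $k$ competing shops, with $W(0):=0$. Let $\bar k$ be the largest $k\le m$ with $W(k)\ge0$. A ***$(k,T)$-profile*** has $k$ physical shops at premium $z_T$, the other physical shops at $\hat p_p$, and the virtual shops at $\hat p_v$. If $k=0$, conditions on $T$ are void.

When $x(c_p)<0<X$, so that a physical shop can profitably match the on-line offer, define
$$L:=\beta\,\frac{G-g(0)}{g(0)}.$$
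This is the share of new consumers that a shop needs for matching to pay. It does not depend on $s$, and takes every positive value as $\lambda$ varies.

**Proposition 2:** Assume (H.1)–(H.3).

**(i)** If the physical shops all have different owners, every $(\bar k,T)$-profile with $T\in\mathcal T(\bar k)$ is an equilibrium.

**(ii)** If they have one owner, every $(k,T)$-profile such that $k$ maximizes $kW(k)$ and $T\in\mathcal T(k)$ is an equilibrium. No equilibrium gives that owner a higher profit.

**(iii)** In every other case, let $m_1$ be the number of shops of the largest old firm, so that $1<m_1<m$. Suppose $x(c_p)<0<X$, and let $L$ lie in the non-empty interval
$$\frac{v}{N(v+m_1-1)}<L<\frac{N-m_1}{N(N-1)}.\tag{2}$$
Then no equilibrium in pure strategies exists when $s$ is small enough. §

The upper bound in (2) makes some firm want to add a competing shop whenever $k<m$. But when all shops compete, their price is accepted only on a first visit. A chain can then withdraw one shop and cut prices slightly at the others. Consumers who start at the withdrawn shop reject all its physical rivals, so the chain recovers a large part of them. The lower bound in (2) makes this ***Recapture*** effect profitable.

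A one-shop firm cannot recapture, and a sole owner has no physical rivals to bypass. The smallest market with no equilibrium has a two-shop chain, an independent shop and one virtual shop, where (2) reads $1/8<L<1/6$. We do not characterize mixed strategy equilibria.

# 5 Concentration

In this section we compare ownership structures. We show that a merger to a single owner can benefit new consumers.

A new consumer's ***shopping cost*** is her expected search expenditure plus the expected premium she pays. Her payoff is $S(\hat p_v)-\delta$ minus this cost. By ignoring all physical shops she can secure shopping cost $z_0$.

**Proposition 3:** Assume (H.1)–(H.3).

**(i)** In equilibrium the shopping cost is below $z_0$ if some premium is below $z_1$, and equals $z_0$ otherwise. In particular, it equals $z_0$ at both *Segmentation* and *Competing* equilibria.

**(ii)** No equilibrium, under any ownership structure, has more competing shops or a higher sale price than the separate-owner equilibrium with $k=\bar k$ and $T=\min\mathcal T(\bar k)$.

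**(iii)** Let $m\ge2$, $x(c_p)<0<X$ and $\frac{v}{N(N-1)}<L<\frac1N$, and let $s$ be small enough. With separate owners every equilibrium is *Competing*. With one owner every equilibrium is *Partial*, with a strictly lower sale price and a strictly lower shopping cost. §

Thus new consumers gain from off-line price cuts only if some physical shops do not make them. The shops that stay out create late visitors, and late visitors induce the others to price below what a first visitor would accept. The merger in (iii) saves no costs and does not change the search technology. It harms the old consumers of the withdrawn shops, and benefits all other consumers.

For example, let $D(p)=1-p$, $c_v=0$, $c_p=0.3$, $\sigma=\delta$, $s=0.01$, $\lambda=0.2$, $m=2$ and $v=1$. Then $\mathcal T(1)=\{2\}$, $W(1)\approx0.0193$ and $W(2)\approx0.0078$. Table 1 shows the equilibria given by Proposition 2.

**Table 1: A Merger of Two Physical Shops**

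| Owners | Equilibrium | Physical shops' prices | Shopping cost |
|---|---|---|---|
| Separate | *Competing* | 0.531 and 0.531 | 0.0200 |
| One | *Partial* | 0.520 and 0.650 | 0.0183 |

# 6 Large Chains

In this section we count the competing shops when $m$ is large.

With $s$ fixed, (H.3) fails for large $m$, because virtual shops become too hard to find. We therefore hold $z_1$ constant.

**Proposition 4:** Assume (H.1), (H.2) and $x(c_p)<0<\kappa<X$. Let $m\to\infty$ with $s=\kappa(v+1)/N$ and all other parameters fixed. Put
$$\alpha_1:=\frac{1-\lambda}{\lambda}\,[G-g(\kappa)],\qquad \alpha_2:=\kappa g'(\kappa).$$

**(i)** With separate owners, the equilibrium of Proposition 2(i) has $\bar k/m\to\min\{1,g(\kappa)/\alpha_1\}$.

**(ii)** With one owner, the equilibria of Proposition 2(ii) have
$$k\sim\sqrt{\frac{\alpha_2}{2\alpha_1}\,m\ln m},\qquad T\sim\sqrt{\frac{\alpha_1}{2\alpha_2}\,m\ln m},$$
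and the owner's share of new consumers tends to 1. §

A large chain keeps almost all new consumers while holding a sale in a vanishing fraction of its shops. If the reservation premium were constant at $\kappa$, the chain would minimize $\alpha_1k/m+g(\kappa)v/(k+v)$, and $k$ would be of order $\sqrt m$. The logarithm comes from the need to intercept consumers before their reservation price falls.

# 7 Related Literature

This section relates the results to three lines of work.

First, search among sellers with different costs. The model, the two extreme regimes, and the trade-off between volume of sales and per consumer profit are due to MP. Their construction builds on Diamond (1971) and Reinganum (1979). In Reinganum's continuum of sellers the reservation price is constant, so constrained sellers have a single price to bunch at. Here the reservation price varies with the search history, and the choice among its values is the problem. Salop & Stiglitz (1977) obtain two-price equilibria with a different search technology.

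Second, search in finite markets. Carlson & McAfee (1983) and Stiglitz (1987) study pricing by finitely many shops when consumers know the price distribution, and Stiglitz considers sampling without replacement. Optimal stopping without replacement is a classical subject, see Chen & Starr (1980), and we claim no novelty for the observation that a searcher becomes more demanding as bad draws are used up. Janssen & Parakhonyak (2014) derive non-stationary stopping rules from costly revisits.

Third, sellers with several outlets. In Salop (1977) a monopolist disperses prices to sort consumers by search cost, and in Ireland (2007) firms post several prices to make search less effective. Kuniavsky (2012) studies chains of different sizes that each set one price, and Menzio & Trachter (2015) a large seller facing a fringe. Both obtain price dispersion through mixed strategies. Moraga-González & Petrikaitė (2013) show that a merger can benefit searching consumers when the merged firm stocks its products together and so saves them search costs. That channel is absent from Proposition 3. We know of no earlier counterpart to Propositions 1, 2 and 4 for $m>1$.

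# Appendix

**Proof of Lemma 1:** Let $w$ be the highest surplus offered in equilibrium. By (E.1), a consumer who holds an offer of at least $w-s$ stops. So anyone who reaches a shop holds only offers below $w-s$, and buys there if offered at least $w-s$.

A small price change at a shop that offers $w$ therefore changes no shop's customers. By strict quasi-concavity, that shop charges its monopoly price. Since $X>0$, it follows that $w\le S(\hat p_v)-\delta$.

A virtual shop that charges $\hat p_v$ thus sells to all who reach it, at the highest per consumer profit. Their mass is positive and does not depend on its price, so $\hat p_v$ is its only best reply. A physical shop with premium at most 0 would offer $w$, and hence charge $X>0$, a contradiction. §

**Proof of Lemma 2:** Let $j:=|R|$ and
$$\Psi_R(b):=s+\frac1{v+j}\sum_{i\in R}\min\{b,x_i,y(R\setminus i)\}.$$
We prove by induction on $j$ the first inequality in (ii), together with
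$$\Psi_R(b)\ge b\ \text{ if } b\le y(R),\qquad \Psi_R(b)=y(R)\ \text{ if } b\ge y(R).\tag{3}$$
The case $j=0$ is immediate. Take $l\in R$ and put $c:=\min\{x_l,y(R\setminus l)\}$. By the induction hypothesis,
$$\begin{aligned}(v+j)y(R)&\ge(v+j)s+c+\sum_{i\in R\setminus l}\min\{x_i,x_l,y(R\setminus\{i,l\})\}\\&=s+c+(v+j-1)\Psi_{R\setminus l}(x_l)\ \ge\ s+(v+j)c.\end{aligned}$$
So $c<y(R)$ for every $l$. This gives the second part of (3). The first part follows because $\Psi_R(b)-b$ is decreasing.

The second inequality in (ii) also follows by induction, from
$$\begin{aligned}(v+j)y(R)&\le(v+j)s+y(R\setminus l)+\sum_{i\in R\setminus l}\big[\min\{x_i,y(R\setminus\{i,l\})\}+d\big]\\&=(v+j)y(R\setminus l)+s+(j-1)d=(v+j)[y(R\setminus l)+d].\end{aligned}$$
Iterating it gives the upper bound in (iii).

For the lower bound, put $c':=\min\{s+jd,\underline x+d\}$. By induction each term of the sum in (1) is at least $c'-d$. Hence $(v+j)y(R)\ge v(s+jd)+jc'\ge(v+j)c'$.

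For (i), let $V(R,b)$ be the least expected sum of future search costs and premium paid. A consumer who finds a virtual shop stops, with premium 0. So
$$V(R,b)=\min\Big\{b,\ s+\frac1{v+j}\sum_{i\in R}V(R\setminus i,\min\{b,x_i\})\Big\}.\tag{4}$$
By induction and (3), continuing costs $\Psi_R(b)$, and $V(R,b)=\min\{b,y(R)\}$. Stopping is optimal exactly when $b\le y(R)$. §

We use three consequences of Lemma 2. They allow physical shops' actual premiums to differ from the expected ones.

**(A.1)** *No premium above $z_t$ is accepted at visit $t$ or later.* This is the upper bound in (iii).

**(A.2)** *Suppose $z_t\le\underline x+d$ or $t=m$. Then a shop whose premium is at most $z_t$ sells to everyone who reaches it within $t$ visits.* Indeed, $y\ge z_t$ at each of the first $t$ visits, by (iii) or because $y\ge s$. So such a consumer holds only premiums above $z_t$, and stops at this shop.

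**(A.3)** *Let a consumer reach shop $l$, after which the set $R$ is unvisited, and find premium $x_l'$. Suppose $x_l'\le x_l$ or $x_l>y(R)$. Then she buys at $l$ if $x_l'\le y(R)$, and continues otherwise.* Indeed, her previous best premium $b$, infinite on a first visit, satisfies $b>y(R\cup l)>\min\{x_l,y(R)\}$. If $x_l>y(R)$, then $b>y(R)$ and the claim follows. Otherwise $x'_l\le x_l\le y(R)$ and $x_l'<b$, so she buys at $l$.

A consumer ***follows deadlines*** $T_i\in\{0,\dots,m\}$ if she buys at the first shop in her order that is either virtual, or a physical shop $i$ in position at most $T_i$.

**Lemma 3:** At the expected prices, consumers follow deadlines with these properties.

**(i)** If $T_i\ge1$, then $x_i\le z_{T_i}$.

**(ii)** If $T_i\ge1$ and a consumer reaches $i$ in position $T_i+1$, her reservation premium there is at least $x_i-d$.

**(iii)** If $\underline x\le z_1$, a cheapest shop has deadline $\max\{t\le m:\underline x\le z_t\}$. §

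**Proof:** Call $R\subseteq M\setminus i$ *admissible for $i$* if it contains every shop strictly cheaper than $i$. By (4), $\min\{x_i,y(R)\}$ depends only on the numbers $\min\{x_i,x_l\}$, $l\in R$. So for admissible $R$, whether $x_i\le y(R)$ depends only on $|R|$. By Lemma 2(ii), this inequality is preserved when an admissible set is enlarged.

Let $T_i$ be the largest $t$ for which the inequality holds at an admissible set of size $m-t$, and 0 if there is none. Lemma 2(iii) and $y\ge s$ give (i) and (iii).

If $x_l<x_i$, then $T_l\ge T_i$. Indeed, replacing $l$ by $i$ turns an admissible set for $i$ into one for $l$, and by (1) does not lower $y$.

Now let a consumer reach $i$ in position $t$. By (A.3) she either buys there or continues. If she has seen no cheaper shop, the unvisited set is admissible, so she buys if and only if $t\le T_i$. Otherwise she does not buy at $i$. In that case the cheapest shop $l$ she has seen was rejected at an admissible set, so $t>T_l\ge T_i$. In both cases she follows the deadlines.

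For (ii), she has seen no cheaper shop, since it would have been accepted. Let $R$ be the unvisited set and $n$ a shop she visited before $i$. Then $R\cup n$ is admissible and has size $m-T_i$. So $x_i\le y(R\cup n)\le y(R)+d$. §

**Lemma 4:** Let consumers follow any deadlines, with $T_l=T=\max_iT_i$ and $T_h=\tau\le T-2$. Let $B_i$ be the probability of reaching $i$ within $T-1$ visits. Let $E$ be the event that $l$ is reached in position $T$. Let $F$ be the event that $h$ is reached in position $\tau+1$ and the purchase is made at a virtual shop. Then $B_h\le B_l$ and $\Pr(E)\le\Pr(F)$. §

**Proof:** If $h$ is reached within $T-1$ visits, then $l$ comes after it. Exchanging $h$ and $l$ gives an order in which $l$ is reached within $T-1$ visits. So $B_h\le B_l$.

We next map $E$ injectively into $F$. Fix a virtual shop $e$. An order in $E$ has the form $(I,J,l,Q)$, where the blocks $I$ and $J$ have lengths $\tau$ and $T-1-\tau$. Both blocks consist of physical shops placed after their deadlines. So $e$ is in $Q$, and $h$ is in $J$ or $Q$. Write $Q[h\to l]$ for $Q$ with $h$ replaced by $l$. Map the order to
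$$\begin{cases}(I,\ h,\ J,\ Q[h\to l])&\text{if } h\in Q,\\ (I,\ h,\ J[h\to e],\ Q[e\to l])&\text{if } h\in J.\end{cases}$$
In the new order $h$ is reached in position $\tau+1$ and rejected. The physical shops that remain in $J$ have moved one position later, so they are still past their deadlines. No physical shop is accepted after position $T$. Hence the new order is in $F$.

The two cases are told apart by whether $e$ is among the first $T$ positions, and each can be inverted. §

We also use the following fact.

**(A.4)** *If $\tilde a_1\ge\dots\ge\tilde a_m\ge0$, the sequence $g_t(\beta+\tilde a_1+\dots+\tilde a_t)$ is strictly log-concave.* Both factors are positive and concave in $t$, and $g_t$ is strictly decreasing, so that $g_t^2>g_{t-1}g_{t+1}$. Hence a local maximum is global, and there are at most two maximizers, which are consecutive.

**Proof of Proposition 1:** We start with (iii). The form of $\mathcal T(j)$ follows from (A.4). The equation $P_t(j)=P_{t+1}(j)$ is linear in $\beta$ with slope $g_t-g_{t+1}\neq0$, so ties occur for finitely many $\lambda$. Since $a_t(m)=0$ for $t\ge2$, we have $\mathcal T(m)=\{1\}$. Next,
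$$\frac{P_{t+1}(j)}{P_t(j)}=\frac{g_{t+1}}{g_t}\Big[1+\frac{a_{t+1}(j)}{\beta+A_t(j)}\Big].$$
Suppose $j<j'$ and $t\in\mathcal T(j)$, but $t<\max\mathcal T(j')$. By (A.4) the ratio at $j'$ is at least 1, so $a_{t+1}(j')>0$. Then $a_{t+1}$, and each $a_{t+1}/a_u$ with $u\le t$, is strictly larger at $j$ than at $j'$. So the ratio at $j$ exceeds 1, a contradiction.

We prove (i) and (ii) in five steps. Take the deadlines of Lemma 3. A shop competes exactly when $T_i\ge1$.

*Step 1: shops that do not compete charge $X$.* Such a shop is rejected whenever it is reached. By (A.3) and $X>z_1$, moving it to $X$ changes no new consumer's purchase. The move strictly raises the profit from its old consumers, unless it already charges $X$.

Now suppose $k\ge1$, so that $\underline x\le z_1$. Let $l$ be a cheapest shop and $T:=T_l$. By Lemma 3, $T$ is the largest deadline.

*Step 2: $x_l=z_T$.* By Lemma 3(iii), $x_l\le z_T$, and either $T=m$ or $z_T<\underline x+d$. By (A.1) and (A.2), raising $x_l$ to $z_T$ changes no shop's customers. So $x_l=z_T$.

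From now on (A.2) applies to every $t\ge\max\{T-1,1\}$. In particular, a consumer who makes a $T$-th visit holds only premiums above $z_{T-1}$ from earlier visits. If $T\ge2$ and $l$ moves to $z_{T-1}$, it loses exactly those who reach it in position $T$, and they buy on-line. With $\Delta:=g_{T-1}-g_T>0$, and $B_l$ and $E$ as in Lemma 4, its owner gains
$$\Gamma_l=\Delta(\beta+B_l)-g_T\Pr(E).\tag{5}$$

*Step 3: no competing shop charges more than $z_{T-1}$.* Suppose $h$ does. Since $x_h\le z_{T_h}$, we have $1\le T_h\le T-2$.

Let $h$ cut its premium to $x':=x_h-d>z_T$. By concavity, $g(x_h)-g(x')\le\Delta$. By (A.3), decisions at other shops are unchanged. By Lemma 3(ii), $h$ now sells to all who reach it within $T_h+1$ visits. By (A.1), it sells only to those who reach it within $T-1$ visits.

Before the cut, each of these customers yielded $h$'s owner at most $g(x_h)$, because she had seen $x_h$ and would not pay more. Those in $F$ yielded nothing. So the owner gains
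$$\Gamma_h\ge g(x')\Pr(F)-\Delta(\beta+B_h).$$
By Lemma 4,
$$\Gamma_l+\Gamma_h\ge[g(x')-g_T]\Pr(E).$$
If $\Pr(E)>0$, this sum is positive. If $\Pr(E)=0$, then $\Gamma_l>0$. Either way one of the two deviations is profitable, a contradiction.

*Step 4: competing shops charge $z_T$ or $z_{T-1}$.* Suppose one charges a premium strictly between them. Those who reach it within $T-1$ visits buy there, and those who reach it later buy on-line. Both statements remain true if it moves to $z_{T-1}$, so that move is profitable.

*Step 5: the deadlines maximize $P_t(k)$.* Every competing shop is accepted in the first $T-1$ positions. So a competing shop is reached in position $t$ with probability $a_t(k)$ if $t\le T$, and at least $a_{T+1}(k)$ if $t=T+1$. A shop at $z_t$ thus earns $P_t(k)$.

If $T\ge2$, (5) equals $P_{T-1}(k)-P_T(k)$. If $T<m$, moving $l$ to $z_{T+1}$ adds only customers who would have bought on-line, and gains at least $P_{T+1}(k)-P_T(k)$. Neither gain can be positive, so $T\in\mathcal T(k)$ by (A.4).

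Finally, moving a shop from $z_{T-1}$ to $z_T$ also adds only customers who would have bought on-line, and gains $P_T(k)-P_{T-1}(k)$. So if some shop charges $z_{T-1}$, then $T-1\in\mathcal T(k)$. §

**Proof of Proposition 2:** At a $(k,T)$-profile, (A.1) and (A.2) show that consumers follow deadline $T$ at the $k$ shops and deadline 0 at the other physical shops. Virtual shops sell to all who reach them at their monopoly price, and so cannot gain by deviating.

**(i)** Fix a physical shop, and let $\tilde a_t$ be the probability that it is reached in position $t$. This does not depend on its own price, and is non-increasing in $t$. By (A.1), no price earns it more than the larger of $\beta G$ and $\max_t\tilde P_t$, where $\tilde P_t:=g_t(\beta+\tilde a_1+\dots+\tilde a_t)$.

For a competing shop, $\tilde P_t=P_t(\bar k)$ when $t\le T+1$. So $T$ is a local maximizer of $\tilde P$, and by (A.4) a global one. Also $P_T(\bar k)\ge\beta G$. Hence this shop cannot gain.

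For any other physical shop, $\tilde P_t=P_t(\bar k+1)$ when $t\le T+1$, and for all $t$ if $\bar k=0$. If $\bar k\ge1$, Proposition 1(iii) gives $\max\mathcal T(\bar k+1)\le T$. In either case a maximizer of $P_t(\bar k+1)$ is a local, hence global, maximizer of $\tilde P$. So $\max_t\tilde P_t=\beta G+W(\bar k+1)<\beta G$.

**(ii)** Consider an auxiliary problem. The owner chooses deadlines, consumers follow them, and shop $i$ charges $z_{T_i}$, or $X$ if $T_i=0$. Let $\Phi$ be the maximum profit in this finite problem.

*No premiums earn more than $\Phi$ in the game, whatever positive premiums consumers expect.* Given premiums $x_i'$, let $T'_i$ be the largest $t\in\{1,\dots,m\}$ with $x_i'\le z_t$, and 0 if there is none. Old consumers yield at least as much under the deadlines $T'_i$ as under the premiums $x_i'$.

Now fix a new consumer's order, and suppose she buys at physical shop $i$, possibly by recall. She has met no virtual shop, and by (A.1) shop $i$ is in position at most $T_i'$. In the auxiliary problem she therefore buys at a physical shop $j$ placed no later than $i$. In the game she saw $j$ and chose $i$, so $x_i'\le x_j'\le z_{T_j'}$. She thus yields at least as much in the auxiliary problem. A consumer who buys on-line yields nothing in the game. This proves the bound.

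*The bound is attained.* Take optimal deadlines, with maximum $T=T_l$, and suppose $1\le T_h\le T-2$. Lowering $T_l$ by one gains the amount (5). Raising $T_h$ by one cuts $h$'s premium by $d$. Its additional customers come from virtual or cheaper shops, so the gain obeys the bound on $\Gamma_h$ in Step 3. As there, one of the two gains is positive, a contradiction.

So all positive deadlines equal $T$ or $T-1$. By (A.1) and (A.2), consumers who expect the corresponding premiums follow these deadlines. These premiums earn $\Phi$, and so form an equilibrium.

By Proposition 1, $\Phi=m\beta G+kW(k)$ for some $k$. Every $(k,T)$-profile is feasible in the auxiliary problem, so $\Phi=m\beta G+\max_kkW(k)$. The profiles in the statement earn $\Phi$, which proves (ii).

**(iii)** The interval is non-empty because $\frac v{v+m_1-1}<\frac{v+m-m_1}{v+m-1}$ when $1<m_1<m$.

As $s\to0$, every $g_t$ tends to $g(0)>0$. Moreover $A_t(k)$ increases strictly until $t=m-k+1$, and equals $1/(k+v)$ from there on. So for small $s$,
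$$\mathcal T(k)=\{m-k+1\},\qquad k=1,\dots,m.\tag{6}$$
Measure an old firm's profit net of $\beta G$ per shop, in units of $g(0)$. Take an equilibrium with $k$ competing shops, $k_f$ of them owned by firm $f$, and put $n:=k+v$. By Proposition 1 and (6), firm $f$ earns $k_f/n-k_fL+o(1)$. There are finitely many configurations, so the error terms are uniform.

*Suppose $k<m$.* A firm with a shop that does not compete can charge premium $s$ there and at its $k_f$ competing shops. By (A.2), it then sells to at least $(k_f+1)/(n+1)$ new consumers. It gains at least $\varphi(n,k_f)-L+o(1)$, where
$$\varphi(n,j):=\frac{n-j}{n(n+1)}.$$
Let $\mu$ be the upper bound in (2), and note that $n\le N-1$.

If only one firm has such a shop, then $n-k_f\ge N-m_1$, so $\varphi(n,k_f)\ge\mu$. If several do, take the one with the smallest $k_f$. Then $2k_f\le n$ and $k_f\le m_1-1$. Since $\varphi(n+1,j)\le\varphi(n,j)$ whenever $2j\le n$,
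$$\varphi(n,k_f)\ge\varphi(N-1,k_f)\ge\varphi(N-1,m_1-1)=\mu.$$
As $\mu>L$, the deviation is profitable for small $s$.

*Suppose $k=m$.* All physical shops charge $z_1$. Let the largest firm move one shop to $X$ and its others to $s$. By (A.1) and (A.2), a consumer who starts at the shop at $X$ rejects every rival physical shop. She buys from this firm with probability $(m_1-1)/(v+m_1-1)$. The firm gains
$$L-\frac v{N(v+m_1-1)}+o(1),\tag{7}$$
which is positive for small $s$. §

**Proof of Proposition 3:** **(i)** By (3) and (4), the shopping cost is $y(M)$. If $\underline x\ge z_1$, Lemma 2(iii) gives $y(M)=z_0$. If $\underline x<z_1$, then (1) and Lemma 2(iii) give $y(M)<s+mz_1/N=z_0$. By Proposition 1, $\underline x=X$ when $k=0$, and $\underline x=z_1$ when $k=m$.

**(ii)** A firm with $k_f\ge1$ competing shops earns $k_fW(k)$ more than it would by charging $\hat p_p$ everywhere. So $W(k)\ge0$ and $k\le\bar k$. The ranking of sale prices follows from Proposition 1(ii) and (iii).

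**(iii)** Equilibria exist in both cases by Proposition 2. We use the two deviations in the proof of Proposition 2(iii).

With separate owners and $k<m$, a shop that does not compete can gain at least $\varphi(n,0)-L+o(1)\ge1/N-L+o(1)>0$. So $k=m$, and the sale premium is $z_1$.

With one owner, the same deviation excludes $k=0$, and (7) with $m_1=m$ excludes $k=m$. By (6), the sale premium is $z_{m-k+1}<z_1$. Part (i) ranks the shopping costs. §

**Proof of Proposition 4:** Here $z_t=\kappa-(t-1)\kappa/N$, so (H.3) holds and $g_t\ge g(0)>0$. Also $\alpha_1,\alpha_2>0$. The probability that the first $T$ positions all hold physical shops that do not compete is
$$\varepsilon=\prod_{u=0}^{T-1}\Big(1-\frac{k+v}{N-u}\Big)^+\le e^{-kT/N}.$$
By symmetry, $A_T(k)=(1-\varepsilon)/(k+v)$.

**(i)** For $k\ge1$ we have $W(k)\le g(\kappa)/(k+v)-\alpha_1/m$. So $\bar k/m\le g(\kappa)/\alpha_1$.

Conversely, let $0<\theta<\min\{1,g(\kappa)/\alpha_1\}$, $k=\lceil\theta m\rceil$ and $T=\lceil\sqrt m\rceil$. Then $\varepsilon\to0$ and $g_T\to g(\kappa)$. So $m[P_T(k)-\beta G]\to g(\kappa)/\theta-\alpha_1>0$, and $\bar k\ge\theta m$ for large $m$.

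**(ii)** The pair $(k,T)$ minimizes
$$\begin{aligned}\Lambda&:=g(\kappa)-k[P_T(k)-\beta G]\\&\ =k\beta(G-g_T)+[g(\kappa)-g_T]+g_T[1-kA_T(k)].\end{aligned}$$
The three terms are at least $\alpha_1k/m$, $\alpha_2(T-1)/N$ and $g(0)\varepsilon$, the second by concavity.

Let $\eta:=\sqrt{(\ln m)/m}$. At the values of $k$ and $T$ in the statement, rounded up, $kT\ge\frac12m\ln m$. So $\varepsilon=O(m^{-1/2})$, and $1-kA_T(k)\le\varepsilon+v/k=o(\eta)$. Expanding the first two terms gives
$$\min\Lambda\le\big(\sqrt{2\alpha_1\alpha_2}+o(1)\big)\eta.$$

At a minimizer, therefore, $k/m$, $T/m$, $\varepsilon$ and $1-kA_T(k)$ are all $O(\eta)$. The last of these bounds shows that the owner's share tends to 1.

Since $k,T=o(m)$, we have $-\ln\varepsilon=(1+o(1))(k+v)T/m$. Together with $\varepsilon=O(\eta)$ and $vT/m\to0$, this yields $kT/m\ge(\frac12-o(1))\ln m$. So $\xi:=k/(m\eta)$ and $\zeta:=T/(m\eta)$ satisfy
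$$\xi\zeta\ge\tfrac12-o(1),\qquad\alpha_1\xi+\alpha_2\zeta\le\sqrt{2\alpha_1\alpha_2}+o(1).$$
By the equality case of the arithmetic-geometric mean inequality, $\xi\to\sqrt{\alpha_2/(2\alpha_1)}$ and $\zeta\to\sqrt{\alpha_1/(2\alpha_2)}$. §
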